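# How much can non-reversible jump algorithms gain? A harmonic-mean law for product targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-reversible jump (NRJ) algorithms of Gagnon and Doucet (2021) add a direction to the model indicator of a reversible jump (RJ) sampler. With ideal proposals, this can gain a factor of the order of the number $n$ of models. We determine the gain with non-ideal proposals, for targets with independent and identically distributed parameters and moves that add or remove the last one. We first compute the exact asymptotic variance of every function of the model indicator under random-scan Gibbs parameter updates. We then let $n\to\infty$, with nearly flat model probabilities, a vanishing fraction of the parameters updated per iteration, and large-scale functions of the indicator. The ratio of the NRJ and RJ variances converges to one minus the *harmonic* mean of the probability of accepting a removal. Lifting may thus gain nothing in the limit at acceptance rates arbitrarily close to one. In the normal example of Gagnon and Doucet, with proposal variance $\sigma^2\le 1/2$ and one-at-a-time updates, the two variances are asymptotically equal and of order $n^{3-2\sigma^2+o(1)}$. With flat model probabilities, no parameter updates and $\sigma^2<1/2$, both indicators converge to the height process of a stable tree, and no stationary sampler using the same proposals has a faster time scale.

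## 1 Introduction

Reversible jump (RJ) algorithms (Green, 1995) sample from the joint posterior distribution $\pi$ of a model indicator $k$ and its parameters $\mathbf x_k$. When the models $k\in\{1,\ldots,n\}$ are nested, an iteration typically updates the parameters with some probability $\tau$. Otherwise it proposes model $k+1$ (a *birth*) or model $k-1$ (a *death*), each with probability $1/2$.

The non-reversible jump (NRJ) algorithm of Gagnon and Doucet (2021) instead stores a direction $\nu\in\{-1,1\}$, proposes model $k+\nu$, and reverses $\nu$ when the proposal is rejected. Three results support this modification. Their Corollary 1 states that the asymptotic variance does not increase. Their Theorems 2 and 3 show that, for *ideal* samplers proposing from the exact conditional distributions, a diffusive scaling limit is replaced by a ballistic one. Their Theorem 1 shows that annealed proposals approach the ideal ones as the number $T$ of annealing steps grows.

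These results leave open the size of the gain for a given non-ideal proposal. If the parameters were entirely redrawn between model switches, a mean acceptance rate $a$ would yield a speed-up of $1/(1-a)$ (Roberts and Rosenthal, 2025). However, many samplers modify one parameter at a time, including the change-point sampler of Green (1995). A parameter that is hard to remove then blocks many successive deaths, and carrying a direction does not help to get past it.

Our aim is to quantify this effect in the class of product targets used in the simulation study of Gagnon and Doucet (2021). Let $d(x)$ be the probability of accepting the removal of a parameter with value $x$, and let $b\in[1,\infty]$ be the mean of $1/d$ under the target. Suppose that the model probabilities are nearly flat and that a vanishing fraction of the parameters is redrawn per iteration (Assumptions 1 and 2). For large-scale functions $f$ of $k$ (Assumption 3), we prove that
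$$
\frac{\operatorname{var}(f,P_{\rm NRJ})}{\operatorname{var}(f,P_{\rm RJ})}\longrightarrow 1-\frac1b\qquad\text{as } n\to\infty, \tag{1}
$$
and we find the order of both variances. When $b=\infty$, the inequality of Gagnon and Doucet is asymptotically an equality, and both samplers are slower than a random walk. For example, standard normal parameters proposed from $\mathcal N(0,1/2)$ give $a\approx0.83$, which suggests a sixfold speed-up. The limiting speed-up given by (1) is one.

Section 2 describes the samplers and gives their exact asymptotic variances. Section 3 contains (1), a scaling limit, and a lower bound for arbitrary liftings without parameter updates. In Section 4 we apply the results to annealed and averaged proposals, and Section 5 is a discussion. The proofs are gathered in Section 6.

## 2 Samplers for product targets

### 2.1 Framework

Let $\varphi$ be a positive probability density on $\mathbb R$, and write $\langle g\rangle:=\int g\varphi$. The target is
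$$
\pi(k,\mathbf x_k)=\pi(k)\prod_{i=1}^k\varphi(x_i),\qquad 1\le k\le n,
$$
with $\pi(k)>0$. Set $\varrho_k:=\pi(k)/\pi(k-1)$.

A switch between models $k-1$ and $k$ neither uses nor modifies $x_1,\ldots,x_{k-1}$. It is described by a function $d_k:\mathbb R\to(0,1]$:

- a death from model $k$ is accepted with probability $d_k(x_k)$;
- a birth from model $k-1$ is accepted with a new coordinate in $A$ with probability $\varrho_k\int_A d_k\varphi$.

The second property is the usual balance condition. Proposals outside $\{1,\ldots,n\}$ are rejected. For the vanilla sampler, which proposes the new coordinate from a positive density $q$,
$$
d_k=1\wedge\frac1{\varrho_kw},\qquad w:=\frac{\varphi}{q}.
$$
The framework also covers the annealed switches of Karagiannis and Andrieu (2013) and the averaged switches of Andrieu et al. (2018), applied to the new coordinate as in Section 5.1 of Gagnon and Doucet (2021).

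A parameter update in model $k$ selects a random set $S\subseteq\{1,\ldots,k\}$ and redraws the coordinates in $S$ independently from $\varphi$. The law of $S$ depends only on $k$ and is invariant under permutations. Define
$$
\lambda_{k,r}:=\frac{\tau}{1-\tau}\,\mathbb P(S\cap\{1,\ldots,r\}\neq\varnothing),\qquad 1\le r\le k.
$$
The main examples are *one-at-a-time updates*, where $S$ is a uniformly chosen singleton, and *full updates*, where $S=\{1,\ldots,k\}$. The kernels $P_{\rm RJ}$ and $P_{\rm NRJ}$ share all these ingredients.

### 2.2 Exact asymptotic variances

For $z>0$, let
$$
R_k(z):=\frac{\langle 1/(d_k+z)\rangle}{\langle d_k/(d_k+z)\rangle}.
$$
As $z$ goes from $0$ to $\infty$, $1/R_k(z)$ moves from the harmonic mean of $d_k$ to its arithmetic mean. The relevant value of $z$ will be the odds that $x_k$ is redrawn between two consecutive attempts to remove it.

These odds are computed by downward recursions. For $2\le k\le n$ and $1\le r\le k$, set
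$$
z_{k,r}:=2\lambda_{k,r}+B_{k,r},\qquad \tilde z_{k,r}:=\frac{(1+\lambda_{k,r})^2}{1-\tilde B_{k,r}}-1, \tag{2}
$$
where $B_{n,r}=\tilde B_{n,r}:=0$ and, for $r\le k-1$,
$$
B_{k-1,r}:=\frac{\varrho_k}{1/z_{k,r}+R_k(z_{k,r+1})},\qquad
\tilde B_{k-1,r}:=\frac{\varrho_k}{1/\tilde z_{k,r}+R_k(\tilde z_{k,r+1})}. \tag{3}
$$
For a function $f$ of $k$ with $\pi(f)=0$, let $\operatorname{var}(f,P)$ be the asymptotic variance of its ergodic averages, and put $F_k:=\sum_{j\ge k}\pi(j)f(j)$. Thus $F_1=F_{n+1}=0$.

**Theorem 1 (Exact variances).** *In the framework of Section 2.1, assume that $0<\tau<1$ and $\lambda_{k,1}>0$ for all $k$. For every centred function $f$ of $k$,*
$$
\operatorname{var}(f,P_{\rm RJ})=\frac4{1-\tau}\sum_{k=2}^nR_k(z_{k,1})\frac{F_k^2}{\pi(k)}-\pi(f^2),
$$
$$
\operatorname{var}(f,P_{\rm NRJ})=\frac1{1-\tau}\left[4\sum_{k=2}^nR_k(\tilde z_{k,1})\frac{F_k^2}{\pi(k)}-\sum_{k=1}^n\frac{(F_k+F_{k+1})^2}{\pi(k)}\right]-\pi(f^2).
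$$

## 3 About the gain from lifting

### 3.1 Existing results

Lifting was analysed by Chen et al. (1999) and Diaconis et al. (2000). Andrieu and Livingstone (2021) and Gagnon and Maire (2024) bound the variance of a lifted sampler from above, whereas we need lower bounds. For one-dimensional processes without hidden parameters, explicit variances are known; see Bierkens and Duncan (2017) for the zig-zag process.

The closest work is that of Roberts and Rosenthal (2025), who obtain the factor $1/(1-a)$ for tempering algorithms. Like Syed et al. (2022), they assume immediate mixing within each level. This corresponds formally to $z=\infty$ in Theorem 1. Gagnon et al. (2019) prove a diffusion limit for the indicator of an RJ sampler on product targets, assuming that $w$ is bounded. Unbounded weights are known to slow down independence samplers (Mengersen and Tweedie, 1996).

Harmonic means and sub-diffusive exponents are classical for reversible walks among static random conductances (Alexander et al., 1981; Kawazu and Kesten, 1984), and that analogy guided our work. Time-dependent conductances are studied by Biskup (2019) and, with heavy-tailed resistances, in arXiv:2612.27202. Our environment is of a different kind, because the sampler itself creates and erases it.

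### 3.2 The harmonic-mean law

We now let $n\to\infty$ with $\varphi$ fixed. The notation $u_n\asymp v_n$ means that $u_n/v_n$ is eventually bounded away from $0$ and $\infty$.

**Assumption 1.** There exist a constant $C_0$ and a function $d:\mathbb R\to(0,1]$ with $a:=\langle d\rangle<1$, both independent of $n$, such that
$$
|\log\varrho_k|\le C_0/n\quad\text{and}\quad|\log(d_k(x)/d(x))|\le C_0/n\qquad\text{for all }k\ge2\text{ and }x.
$$

For the vanilla sampler, the second bound follows from the first, with $d=1\wedge w^{-1}$. Flat marginals are favourable to lifting: when $\pi(k)$ is uniform and the proposals are ideal, $\operatorname{var}(f,P_{\rm NRJ})$ stays bounded for bounded $f$, while $\operatorname{var}(f,P_{\rm RJ})$ can be of order $n^2$.

**Assumption 2.** The probability $\tau=\tau_n$ is bounded away from $1$. There is a sequence $\ell_n\to0$ with $\inf_n n\ell_n>0$ such that $\ell_n\le\lambda_{k,1}\le n\ell_n/k$ for all $k$.

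This holds for one-at-a-time updates with any fixed $\tau\in(0,1)$, in which case $\ell_n\asymp1/n$. It also holds for full updates with $\tau_n\to0$ and $\inf_nn\tau_n>0$.

**Assumption 3.** The centred functions $f=f_n$ of $k$ are uniformly bounded, and $\liminf_n\max_k|F_k|>0$.

Examples are the centred versions of $k/n$ and $\mathbb 1(k\le n/2)$. For the former, $\operatorname{var}(f,P)$ is of the order of the inverse effective sample size per iteration of the model indicator.

Define $R$ as $R_k$ with $d$ in place of $d_k$, and set $b:=\langle1/d\rangle\in(1,\infty]$. Let $\zeta_n$ be the unique positive solution of
$$
\zeta_n^2R(\zeta_n)=\ell_n.
$$

**Theorem 2 (Harmonic-mean law).** *In the framework of Section 2.1 and under Assumptions 1 to 3,*
$$
\lim_{n\to\infty}\frac{\operatorname{var}(f,P_{\rm NRJ})}{\operatorname{var}(f,P_{\rm RJ})}=1-\frac1b,
\qquad
\operatorname{var}(f,P_{\rm NRJ})\asymp\operatorname{var}(f,P_{\rm RJ})\asymp n^2R(\zeta_n).
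$$
*Moreover $R(\zeta_n)\to b$. In particular, if $b=\infty$, the two variances are asymptotically equal and grow faster than $n^2$.*

No regularity of the tails of $d$ is required. By Jensen's inequality, the limiting speed-up never exceeds $1/(1-a)$. For the vanilla sampler $b=\langle1\vee w\rangle$, so there is a gain in the limit if and only if $\int\varphi^2/q<\infty$.

### 3.3 Scaling limits of the model indicator

Without parameter updates, we can identify the limiting trajectories. Take $\tau=0$, $\varrho_k=1$ and $d_k=d$ for all $k\ge2$, with no upper bound on $k$, and start in model $1$. Until they first reach model $n$, these chains coincide with the samplers for the uniform marginal on $\{1,\ldots,n\}$. Define $y$, $v_n$ and $t_n$ by
$$
y(z):=\left\langle\frac z{d+z}\right\rangle,\qquad y(v_n)=\frac1n,\qquad t_n:=\frac{2n}{v_n}.
$$

For $\beta\in(0,1]$, let $Y$ be the stable Lévy process without negative jumps such that $\mathbb E e^{-sY_t}=e^{ts^{1+\beta}}$ for $s\ge0$. Let $H$ be its *height process* (Le Gall and Le Jan, 1998; Duquesne and Le Gall, 2002), the continuous process that codes a forest of stable trees. For $\beta=1$, it is $\sqrt2$ times a reflected Brownian motion. For $\beta<1$, it is not a Markov process.

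**Theorem 3 (Weak convergence).** *In this setting, assume that $a<1$ and that $y$ is regularly varying at $0$ with index $\beta\in(0,1]$. This is automatic, with $\beta=1$, if $b<\infty$. Then, in the Skorokhod topology,*
$$
\left\{\frac{K_{\rm RJ}(\lfloor t_nt\rfloor)}n:t\ge0\right\}\Longrightarrow H,\qquad
\left\{\frac{K_{\rm NRJ}(\lfloor(1-1/b)\,t_nt\rfloor)}n:t\ge0\right\}\Longrightarrow H.
$$

Here $t_n=n^{1+1/\beta+o(1)}$. The contrast between a diffusion and a piecewise deterministic limit, established by Gagnon and Doucet (2021) for ideal samplers, therefore disappears. When $b=\infty$, even the speeds agree.

The proof reads the parameter vector as a last-in-first-out queue. The coding of such queues by Galton–Watson trees is used by Le Gall and Le Jan (1998) and Limic (2001), and for the simple random walk it goes back to Harris (1952).

### 3.4 A lower bound for other liftings

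For $\beta<1$, more elaborate auxiliary variables cannot improve the time scale $t_n$. The argument is of the conductance type used by Chen et al. (1999).

**Proposition 1.** *Let $\pi(k)$ be uniform and $N\ge1$. Consider any stationary process with one-time marginal $\pi$ that, at each iteration, deletes some final coordinates and then appends some of $N$ new candidates. Each candidate has marginal law $q$ and is used at most once. Put $Q(v):=\langle\mathbb 1(w\ge1/v)\rangle$. For all $v>0$ and integers $L,t\ge1$,*
$$
\mathbb P\Big(\min_{m\le t}K(m)\le K(0)-L\Big)\le(1-Q(v))^L+NtvQ(v).
$$
*Suppose further that $Q$ is regularly varying at $0$ with index $\beta\in(0,1)$, and compute $t_n$ from $d=1\wedge w^{-1}$. Then this probability tends to $0$ whenever $L=\lceil\epsilon n\rceil$ with $\epsilon>0$ fixed and $Nt=o(t_n)$.*

The process may have arbitrary memory, know $\pi(k)$, and jump over several models.

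## 4 Examples

We consider Algorithm 3 of Gagnon and Doucet (2021) and its RJ counterpart, with $T\ge1$ annealing steps and $N\ge1$ averaged paths, both fixed. The case $N=1$ is their Algorithm 2, and $T=N=1$ is the vanilla sampler. As in their simulation study, the intermediate densities are proportional to $q^{1-t/T}\varphi^{t/T}$ and are sampled exactly.

Throughout this section, $|\log\varrho_k|\le C_0/n$, the updates are one-at-a-time with fixed $\tau\in(0,1)$, and $f$ satisfies Assumption 3, unless stated otherwise.

### 4.1 Normal parameters

**Corollary 1.** *In the setting of this section, let $\varphi=\mathcal N(0,1)$ and $q=\mathcal N(0,\sigma^2)$ with $\sigma<1$. Put $\beta:=T\sigma^2/(1-\sigma^2)$. For both RJ and NRJ,*
$$
\operatorname{var}(f,P)\asymp
\begin{cases}
n^{1+2/(1+\beta)}(\log n)^{-1/(1+\beta)}&\text{if }\beta<1,\\
n^2\sqrt{\log n}&\text{if }\beta=1,\\
n^2&\text{if }\beta>1.
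\end{cases}
$$
*The ratio of the two variances tends to $1$ if and only if $\beta\le1$.*

For $T=1$ and $\sigma^2\le1/2$, the exponent is $3-2\sigma^2$. Neither lifting nor averaging a fixed number of paths changes it. Annealing lowers it until $T$ reaches $\sigma^{-2}-1$. For instance, $\sigma=1/2$ gives the exponents $5/2$, $11/5$ and $2$ for $T=1,2,3$, and lifting first brings a gain at $T=4$.

If instead $\tau=0$ and the marginal is uniform, Theorem 3 and Proposition 1 apply to the vanilla sampler for $\sigma^2<1/2$. The stable index is $1/(1-\sigma^2)$ and $t_n=n^{1/\sigma^2+o(1)}$.

### 4.2 Parameters with exponential tails

**Corollary 2.** *In the setting of this section, let $\varphi(x)=e^{-|x|}/2$ and let $q$ be a normal density. For all fixed $T$ and $N$, both variances are $n^{3-o(1)}$ and their ratio tends to $1$. On the other hand, for $N=1$, the mean acceptance rate $a$ tends to $1$ as $T\to\infty$.*

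In this example, no fixed amount of annealing recovers any asymptotic gain from lifting, however high the resulting acceptance rate.

## 5 Discussion

### 5.1 Consequences for implementation

In the regime studied here, a high acceptance rate does not show that NRJ behaves like its ideal version. What matters is the mean of $1/d$. For the vanilla sampler it is finite whenever $\varphi/q$ is bounded, which argues for heavy-tailed birth proposals.

Frequent full updates also remove the sub-diffusive behaviour. With $\tau$ fixed they give $z_{k,1},\tilde z_{k,1}\ge2\tau/(1-\tau)$, so Theorem 1 yields variances $O(n^2)$ under Assumptions 1 and 3. They are, however, expensive. If each redrawn coordinate and each switch costs one unit, the product of variance and mean cost per iteration in Theorem 2 is of order
$$
n^3\ell_nR(\zeta_n)=n^3\big(\zeta_nR(\zeta_n)\big)^2.
$$
This increases with $\ell_n$. Within Assumption 2, its smallest order is thus attained by one-at-a-time updates.

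### 5.2 Open questions

Our proofs use the product structure and exact redrawing of the selected coordinates. They do not cover dependent parameters, split and merge moves, or random walk Metropolis updates of the whole vector. It would be useful to know which quantity replaces $b$ in those cases. The scaling limit of the trajectories for fixed $\tau>0$ and $b=\infty$ is also not determined here.

## 6 Supplementary material

### 6.1 Proof of Theorem 1

**Ergodicity.** From any state, the following scenario has probability bounded away from zero. For NRJ, switches are first attempted until $\nu=-1$, which takes at most $n$ iterations. The last coordinate is then redrawn and removed, repeatedly, until model $1$ is reached. Finally, $x_1$ is redrawn at each remaining iteration up to time $3n$.

Both chains thus satisfy Doeblin's condition. Consequently $h:=\sum_{m\ge0}P^mf$ is bounded, $h-Ph=f$, and $\operatorname{var}(f,P)=2\pi(fh)-\pi(f^2)$, where $\nu$ is averaged uniformly for NRJ.

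**Cycles.** For $k\ge2$, a *$k$-cycle* starts in model $k$ (with $\nu=+1$ for NRJ) and runs until the next attempt of a death from model $k$. Its mean length is finite by Doeblin's condition. A $k$-cycle starts after every birth into model $k$ and after every rejected death from it.

Before the closing attempt, no decision involves $x_1,\ldots,x_k$. The path of $K$ and the selected sets $S$ during a cycle are therefore independent of both the initial and the redrawn values of these coordinates.

Let $p_{k,r}\in(0,1)$ be the probability that a $k$-cycle redraws none of $r$ given coordinates among the first $k$, and put $o_{k,r}:=1/p_{k,r}-1$. We will use the following observation twice. If
$$
G=\text{constant}+p_{k,r}(1-d_k)G,
$$
then $G$ is a multiple of $1/(d_k+o_{k,r})$, and hence
$$
\langle G\rangle=R_k(o_{k,r})\langle d_kG\rangle. \tag{4}
$$

**The recursions.** Mark $r\le k-1$ of the first $k-1$ coordinates. Suppose that coordinate $k$ is born with value $x$, and let $V(x)$ be the probability that a marked coordinate is redrawn before it dies. During the first cycle, either a marked coordinate is redrawn, or none of the $r+1$ coordinates is, or only coordinate $k$ is. Thus
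$$
V=1-p_{k,r}+p_{k,r+1}(1-d_k)V+(p_{k,r}-p_{k,r+1})\langle(1-d_k)V\rangle.
$$
By (4), $\langle V\rangle=R_k(o_{k,r+1})\langle d_kV\rangle$. Averaging the display gives $\langle V\rangle+\langle d_kV\rangle/o_{k,r}=1$.

The probability that a birth attempt from model $k-1$ succeeds, and that a marked coordinate is redrawn before the return to that model, is therefore
$$
\varrho_k\langle d_kV\rangle=\frac{\varrho_k}{1/o_{k,r}+R_k(o_{k,r+1})}.
$$
Write $B$ for the corresponding probability from model $k$ (zero if $k=n$), and let $\lambda:=\lambda_{k,r}$ and $p:=p_{k,r}$. The geometric run of parameter updates preceding a switch attempt avoids the marked coordinates with probability $1/(1+\lambda)$.

For RJ, conditioning on the first switch attempt gives
$$
p=\frac{1+(1-B)p}{2(1+\lambda)},\qquad\text{so}\qquad o_{k,r}=2\lambda+B.
$$
An NRJ cycle consists of a run of updates, a birth attempt with the ensuing excursion if there is one, and a second run of updates. Hence $p=(1-B)/(1+\lambda)^2$. These are (2) and (3), so $o_{k,r}=z_{k,r}$ for RJ and $o_{k,r}=\tilde z_{k,r}$ for NRJ.

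**The Poisson equation.** Let $\eta_k^\pm$ be the mean of $h(k,\cdot\,,\pm1)$ under $\varphi^{\otimes k}$. Let $u_k(x)$ be the mean of $h(k,\cdot\,,+1)$ over the first $k-1$ coordinates, with $x_k=x$. For RJ, ignore the direction, so that $\eta_k^+=\eta_k^-$. Put
$$
G_k:=u_k-\eta_{k-1}^-,\qquad J_k:=\pi(k)\langle d_kG_k\rangle,\qquad J_1=J_{n+1}:=0.
$$
Apply optional stopping just after the attempt that closes a $k$-cycle. By the independence noted above, the expected sum of $f$ over the cycle does not depend on $x$, and the first $k-1$ coordinates keep their law. Therefore
$$
G_k=\text{constant}+p_{k,1}(1-d_k)G_k+(1-p_{k,1})\langle(1-d_k)G_k\rangle,
$$
and (4) yields
$$
\eta_k^+-\eta_{k-1}^-=R_k(o_{k,1})J_k/\pi(k). \tag{5}
$$

Next, average $h-Ph=f$ over the parameters. For NRJ, the two directions give
$$
\eta_k^+-\eta_k^-=\frac{f(k)}{1-\tau}+\frac{J_{k+1}}{\pi(k)},\qquad
\eta_k^--\eta_k^+=\frac{f(k)}{1-\tau}-\frac{J_k}{\pi(k)}.
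$$
For RJ, we obtain the sum of these two equations. In both cases $J_k-J_{k+1}=2\pi(k)f(k)/(1-\tau)$, so $J_k=2F_k/(1-\tau)$.

The half-difference $\Delta_k:=(\eta_k^+-\eta_k^-)/2$ is $0$ for RJ, and equals $(F_k+F_{k+1})/\{2(1-\tau)\pi(k)\}$ for NRJ. With $\eta_k:=(\eta_k^++\eta_k^-)/2$, summation by parts and (5) give
$$
\pi(fh)=\sum_{k=2}^nF_k(\eta_k-\eta_{k-1})
=\frac2{1-\tau}\sum_{k=2}^nR_k(o_{k,1})\frac{F_k^2}{\pi(k)}-\sum_{k=1}^n\Delta_k(F_k+F_{k+1}).
$$
Both formulas follow. ∎

### 6.2 Proof of Theorem 2

Recall that $y(z)=\langle z/(d+z)\rangle$. For $0<\theta<1$, define
$$
\tilde R(\theta):=R\Big(\frac\theta{1-\theta}\Big)-1,\qquad
\tilde y(\theta):=\left\langle\frac{\theta(1-d)}{d+\theta(1-d)}\right\rangle,
$$
and define $\tilde R_k$ from $R_k$ in the same way. Direct calculation gives
$$
zR(z)=\frac{y(z)}{1-y(z)},\qquad\theta\tilde R(\theta)=\frac{\tilde y(\theta)}{1-\tilde y(\theta)}, \tag{6}
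$$
$$
y(\theta)-\tilde y(\theta)=\theta\left\langle\frac{d^2}{(d+\theta)(d+\theta(1-d))}\right\rangle\in[0,\theta]. \tag{7}
$$

**Lemma 1.**

*(a) The functions $R$ and $\tilde R$ are non-increasing, with $R(0+)=b$ and $R\ge1/a$. The functions $zR(z)$ and $\theta\tilde R(\theta)$ are non-decreasing and vanish at $0$. In particular, $R(Az)\ge R(z)/A$ for $A\ge1$.*

*(b) If $b=\infty$ and $c>1$, there exists $\mu\in(0,1/c)$ such that $c\tilde R(cz)\ge R(z)+1$ for $0<z\le\mu$.*

*Proof.* The number $1/R(z)$ is the mean of $d$ under the density proportional to $\varphi/(d+z)$. Increasing $z$ multiplies this density by an increasing function of $d$, which cannot decrease the mean. The rest of (a) follows from (6) and monotone or dominated convergence.

For (b), we have by (7)
$$
\tilde y(cz)-y(z)\ge y(cz)-y(z)-cz=z\left[(c-1)\left\langle\frac d{(d+z)(d+cz)}\right\rangle-c\right].
$$
The average tends to $b=\infty$ as $z\to0$, so the right-hand side is at least $z$ for small $z$. Since $t/(1-t)$ has derivative at least $1$ on $[0,1)$, (6) gives $cz\tilde R(cz)-zR(z)\ge z$. ∎

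It follows that $\zeta_n$ is well defined, $\zeta_n\to0$, $R(\zeta_n)\to b$ and $\ell_n=o(\zeta_n)$.

From now on, Assumptions 1 and 2 hold and $n$ is large. Assumption 1 gives $e^{-2C_0/n}\le R_k/R\le e^{2C_0/n}$. Because $\tilde R\ge1/a-1>0$, we obtain, uniformly in $k$ and in the argument,
$$
R_k=(1+O(1/n))R,\qquad\tilde R_k=(1+O(1/n))\tilde R. \tag{8}
$$
In particular, $R_k,\tilde R_k\ge g:=(1/a-1)/2$.

Set $\theta_{k,r}:=\tilde z_{k,r}/(1+\tilde z_{k,r})$. By (2), $\theta_{k,r}\le2\lambda_{k,r}+\tilde B_{k,r}$. The recursions therefore take the parallel forms
$$
z_{k-1,r}=2\lambda_{k-1,r}+\frac{\varrho_k}{1/z_{k,r}+R_k(z_{k,r+1})}, \tag{9}
$$
$$
\theta_{k-1,r}\le2\lambda_{k-1,r}+\frac{\varrho_k}{1/\theta_{k,r}+\tilde R_k(\theta_{k,r+1})}, \tag{10}
$$
with $\theta_{n,r}\le z_{n,r}=2\lambda_{n,r}$.

**Lemma 2.** *Given $\epsilon,\mu\in(0,1)$, there exists $\delta>0$ such that, for large $n$, we have $z_{k,r}\le\mu$ and $\theta_{k,r}\le\mu$ whenever $k\ge\epsilon n$, $r\le k$ and $r\ell_n\le\delta$.*

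*Proof.* In this range, $\lambda_{k,r}\le r\lambda_{k,1}\le\delta/\epsilon$. Choose $\delta$ such that $2\delta/\epsilon+\mu/(1+g\mu)<\mu$. Since $\varrho_k\to1$ uniformly, the result follows from (9) and (10) by downward induction on $k$. ∎

**Lemma 3.** *Let $\epsilon\in(0,1)$. For large $n$:*

*(a) $z_{k,1}\ge\min\{\zeta_n/4,(n-k+1)\ell_n\}$ for all $k\ge2$;*

*(b) $z_{k,1}\le27\zeta_n/\epsilon$ for all $k\ge\epsilon n$.*

*Proof.* Both bounds hold at $k=n$, where $z_{n,1}=2\ell_n$. We proceed downwards, using $\zeta_n/n=o(\ell_n)$.

(a) Since $p_{k,2}\le p_{k,1}$, we have $z_{k,2}\ge z_{k,1}$. Suppose that $z_{k,1}\ge z$ for some $0<z\le\zeta_n/4$. Then $R_k(z_{k,2})\le2R(z)$, and $z^2R(z)\le\ell_n/4$ by Lemma 1. Hence
$$
z_{k-1,1}\ge2\ell_n+\frac{(1-C_0/n)z}{1+2zR(z)}\ge2\ell_n+z-2z^2R(z)-\frac{C_0z}n\ge z+\ell_n.
$$

(b) Let $z:=27\zeta_n/\epsilon$. For large $n$, we have $z\le1/4$ and $zR(z)\le1$. Suppose that $z_{k,1}\le z$ and $k-1\ge\epsilon n$. The union bound $1-p_{k,2}\le2(1-p_{k,1})$ gives $z_{k,2}\le4z$, so $R_k(z_{k,2})\ge R(z)/8$. Also $z^2R(z)\ge27\ell_n/\epsilon$. Thus
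$$
z_{k-1,1}\le\frac{2\ell_n}\epsilon+e^{C_0/n}\left(z-\frac{z^2R(z)}{8+zR(z)}\right)\le z-\frac{\ell_n}\epsilon+o(\ell_n)\le z.\qquad∎
$$

The next lemma is the main step. Lemma 1(b) compares the two recursions only at small arguments, whereas the index $r$ can be large. We handle this with a comparison constant that grows slowly with $r$.

**Lemma 4.** *Suppose that $b=\infty$, and let $c>1$ and $\epsilon\in(0,1)$. For large $n$ and all $k\ge\epsilon n$,*
$$
c\tilde R_k(\theta_{k,1})\ge R_k(z_{k,1}).
$$

*Proof.* Take $\mu$ from Lemma 1(b), and then $\delta$ from Lemma 2. Set
$$
L:=\frac{4R(\mu)}{\delta g},\qquad c_r:=c(1+L\ell_n)^r.
$$
Consider the statements
$$
\theta_{k,r}\le c_rz_{k,r}\qquad(1\le r\le k), \tag{11}
$$
$$
c_r\tilde R_k(\theta_{k,r+1})\ge R_k(z_{k,r+1})\qquad(0\le r\le k-1). \tag{12}
$$
We first show that (11) implies (12) for $k\ge\epsilon n$. Write $z:=z_{k,r+1}$ and $\theta:=\theta_{k,r+1}$, so that $\theta\le c_{r+1}z$.

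*Case 1: $z\le\mu$.* We have $c_{r+1}\tilde R(\theta)\ge c\tilde R(cz)$. This follows from the monotonicity of $\tilde R$ if $\theta\le cz$, and from that of $\theta\tilde R(\theta)$ if $cz<\theta\le c_{r+1}z$. Lemma 1(b), (8) and $1/n=O(\ell_n)$ now give
$$
c_r\tilde R_k(\theta)-R_k(z)\ge(1-O(\ell_n))(R(z)+1)-(1+O(\ell_n))R(z).
$$
Since $z\ge\ell_n$, we have $\ell_nR(z)\le\ell_nR(\ell_n)\to0$. The right-hand side is thus $1-o(1)$, uniformly in $k$ and $r$.

*Case 2: $z>\mu$.* Lemma 2 forces $(r+1)\ell_n>\delta$, so $r\ell_n\ge\delta/2$ and $c_r\ge L\delta/2$. Therefore
$$
c_r\tilde R_k(\theta)\ge L\delta g/2=2R(\mu)\ge R_k(z).
$$

This proves the implication. Now (11) holds for $k=n$. If (11) and (12) hold at $k$, then (9) and (10) give
$$
\theta_{k-1,r}\le2\lambda_{k-1,r}+c_rB_{k-1,r}\le c_rz_{k-1,r},
$$
which is (11) at $k-1$. Both statements thus hold for all $k\ge\epsilon n$, and the lemma is (12) with $r=0$. ∎

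*Proof of Theorem 2.* We have $\pi(k)\asymp1/n$ and $|F_k-F_{k+1}|=O(1/n)$, uniformly in $k$. With $W_k:=F_k^2/\pi(k)$, Theorem 1 becomes
$$
(1-\tau)\operatorname{var}(f,P_{\rm RJ})=4\sum_{k=2}^nR_k(z_{k,1})W_k+O(1), \tag{13}
$$
$$
(1-\tau)\operatorname{var}(f,P_{\rm NRJ})=4\sum_{k=2}^n\tilde R_k(\theta_{k,1})W_k+O(n). \tag{14}
$$

By Lemmas 1(a) and 3(a),
$$
R(z_{k,1})\le R(\zeta_n)\max\left\{4,\frac{\zeta_n}{(n-k+1)\ell_n}\right\}.
$$
Since $F_k^2=O((n-k+1)/n)$ and $n\ell_n$ is bounded below, there is a constant $C$ such that
$$
R_k(z_{k,1})W_k\le CnR(\zeta_n)\qquad\text{for all }k\ge2. \tag{15}
$$
By Assumption 3, for some $\epsilon_0>0$ there are at least $\epsilon_0n$ indices $k\ge\epsilon_0n$ with $|F_k|\ge\epsilon_0$. For these indices, Lemma 3(b) gives $R(z_{k,1})\ge\epsilon_0R(\zeta_n)/27$. Hence $\operatorname{var}(f,P_{\rm RJ})\asymp n^2R(\zeta_n)$. Similarly, $\sum_kW_k\asymp n^2$.

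Suppose that $b<\infty$. By Lemma 2, $R_k(z_{k,1})\to b$ and $\tilde R_k(\theta_{k,1})\to b-1$, uniformly over $k\ge\epsilon n$. The remaining indices contribute $O(\epsilon n^2)$ to (13) and (14). Letting $n\to\infty$ and then $\epsilon\to0$ shows that the ratio tends to $(b-1)/b$.

Suppose that $b=\infty$. Downward induction in (2) and (3) gives $\tilde z_{k,r}\ge z_{k,r}$. Thus $\tilde R_k(\theta_{k,1})\le R_k(z_{k,1})$, and the upper limit of the ratio is at most $1$. By (15), the indices $k<\epsilon n$ contribute a fraction at most $C'\epsilon$ of the sum in (13), with $C'$ independent of $\epsilon$. Lemma 4 then shows that the lower limit is at least $(1-C'\epsilon)/c$. Let $\epsilon\to0$ and $c\to1$.

In both cases the limit is positive, which gives the order of $\operatorname{var}(f,P_{\rm NRJ})$. ∎

### 6.3 Proofs of Theorem 3 and Proposition 1

We use Theorem 2.3.2 of Duquesne and Le Gall (2002), in the form recalled in Section 3.3 of Duquesne (2003). Let $\xi_i$ be independent copies of an offspring variable with mean one and $\mathbb P(\xi=1)<1$. Let $\mathsf H_0,\mathsf H_1,\ldots$ be the generations of the individuals of the corresponding Galton–Watson forest, in depth-first order. If $A_j\uparrow\infty$ and $A_j^{-1}\sum_{i\le j}(\xi_i-1)\Longrightarrow Y_1$, then
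$$
\{(A_j/j)\mathsf H_{\lfloor jt\rfloor}:t\ge0\}\Longrightarrow H. \tag{16}
$$

*Proof of Theorem 3.* Regard each accepted birth as an individual. Its children are the births accepted while it is the last coordinate, and the roots are the births from model $1$. Each individual has a value with density $d\varphi/a$, and its offspring number depends only on this value and on its own sequence of attempts. The sampler thus explores a Galton–Watson forest in depth-first order.

For RJ, each iteration produces a child with probability $a/2$ and a death with probability $d(x)/2$. For NRJ, the attempts alternate, starting with a birth. Given the value $x$, the mean of $(1-u)^\xi$ is therefore, respectively,
$$
\frac{d(x)}{d(x)+au}\qquad\text{and}\qquad\frac{d(x)(1-au)}{d(x)+au(1-d(x))}.
$$
Integrating against $d\varphi/a$ gives
$$
\mathbb E(1-u)^\xi=1-u+u\hat y(au),
$$
where $\hat y=y$ for RJ and $\hat y=\tilde y$ for NRJ. In particular, $\mathbb E\xi=1$ and $\mathbb P(\xi=0)>0$.

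As $z\to0$, we have $y(z)/z\to b$, and $y(z)-\tilde y(z)\sim z$ by (7). Hence $\hat y\sim\chi y$, with $\chi=1$ for RJ and $\chi=1-1/b$ for NRJ. Note that $\chi\ne1$ implies $\beta=1$.

For large $j$, define $A_j$ by $(j/A_j)\hat y(a/A_j)=1$. For $s>0$ and $u=1-e^{-s/A_j}$, regular variation gives
$$
\mathbb E\exp\Big(-\frac s{A_j}\sum_{i\le j}(\xi_i-1)\Big)=\left(1+\frac{u\hat y(au)}{1-u}\right)^j\longrightarrow e^{s^{1+\beta}}.
$$
Convergence of Laplace transforms on an open interval to that of a probability law implies weak convergence (Mukherjea et al., 2006), so (16) applies. For $j_n:=\lfloor\chi at_n/2\rfloor$, regular variation and $\chi^{1-\beta}=1$ give $A_{j_n}\sim\chi a/v_n$. Thus $j_n/A_{j_n}\sim n$.

It remains to change time. Let $I(m)$ and $U(m)$ count the accepted and the attempted births in the first $m$ iterations. Since $K$ is non-increasing between accepted births, once $I(m)\ge1$ we have
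$$
\mathsf H_{I(m)}+1\le K(m)\le\mathsf H_{I(m)-1}+2. \tag{17}
$$
Together with (16) and $I(m)\le m$, this shows that $K(m)/m\to0$ in probability.

For RJ, $U(m)/m\to1/2$ by the law of large numbers. For NRJ, rejected births and rejected deaths alternate, so $|m-2U(m)+K(m)-1|\le1$ and the same limit holds in probability. Births are accepted independently with probability $a$, whence $I(m)/m\to a/2$ in probability.

By monotonicity, $I(\lfloor\chi t_nt\rfloor)/j_n\to t$ locally uniformly, in probability. The result follows from (16), (17) and the continuity of $H$. ∎

*Proof of Proposition 1.* Call a coordinate *heavy* if $w\ge1/v$ at its value. The number of heavy coordinates is bounded and stationary. The expected number deleted per iteration therefore equals the expected number appended, which is at most
$$
N\int_{w\ge1/v}q\le NvQ(v).
$$
On the event considered, $K(0)>L$ and the last $L$ initial coordinates are all deleted by time $t$. Either none of them is heavy, which has probability at most $(1-Q(v))^L$, or a heavy coordinate is deleted. This proves the inequality.

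Under regular variation, Karamata's theorem for Stieltjes transforms (Bingham et al., 1987, Section 1.7) gives $y(v)\sim\Gamma(1+\beta)\Gamma(1-\beta)Q(v)$. Take $v=Av_n$ with $A$ fixed. For large $n$, the bound is at most
$$
e^{-c\epsilon A^\beta}+CA^{1+\beta}Nt/t_n,
$$
where $c,C>0$ depend only on $\beta$. Let $n\to\infty$ and then $A\to\infty$. ∎

### 6.4 Proofs of the corollaries

In both examples, $\inf w>0$. A single annealed death path from $x$ has ratio
$$
\varrho_k^{-1}w(x)^{-1/T}Z,\qquad Z:=\prod_{t=1}^{T-1}w(U_t)^{-1/T}.
$$
Here the $U_t$ are independent, with densities proportional to $qw^{1-t/T}$. Thus $Z$ is positive, bounded, and has a law that depends on neither $x$ nor $k$.

Algorithm 3 has two equally likely branches. In the first, the acceptance ratio is the average of $N$ such ratios. In the second, it is $N$ divided by a sum of positive terms, one of which is the reciprocal of such a ratio. It is then at most $N$ times that ratio.

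In both branches, $\varrho_k$ enters only through an overall factor $\varrho_k^{-1}$. Letting $d$ be the acceptance probability for $\varrho_k=1$, we obtain $|\log(d_k/d)|\le C_0/n$. Since $w^{-1/T}$ is bounded, the two branches also give
$$
c\,w(x)^{-1/T}\le d(x)\le C\,w(x)^{-1/T}, \tag{18}
$$
with positive constants independent of $x$. As $w$ is unbounded, $a<1$. Assumption 1 therefore holds, and by Theorem 2 both variances are of order $n^2R(\zeta_n)\asymp n/\zeta_n^2$.

*Proof of Corollary 1.* Here $w(x)^{1/T}$ is proportional to $e^{x^2/(2\beta)}$. By (18), $b<\infty$ if and only if $\beta>1$. This proves the statement about the ratio and the case $\beta>1$.

The normal tail estimate and (18) give $\langle\mathbb 1(d\le v)\rangle\asymp v^\beta/\sqrt{\log(1/v)}$ as $v\to0$. Moreover, as $z\to0$,
$$
zR(z)\asymp y(z)\asymp\langle1\wedge(z/d)\rangle=\int_0^1\langle\mathbb 1(d\le z/u)\rangle\,du.
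$$
For $\beta<1$, this is of order $z^\beta/\sqrt{\log(1/z)}$, so $\zeta_n\asymp(\sqrt{\log n}/n)^{1/(1+\beta)}$. For $\beta=1$, it is of order $z\sqrt{\log(1/z)}$, so $R(\zeta_n)\asymp\sqrt{\log n}$. The stated orders follow. ∎

*Proof of Corollary 2.* Here $\log w$ grows quadratically, so (18) gives $b=\infty$. For small $z$, it also gives
$$
1\ge y(z)\ge\tfrac12\langle\mathbb 1(d\le z)\rangle\ge\exp\big(-C\sqrt{\log(1/z)}\big).
$$
Since $\zeta_ny(\zeta_n)\asymp1/n$, we obtain $\zeta_n=n^{-1+o(1)}$, which proves the first assertion.

For the second, draw $x$ from $\varphi$ and take $\varrho_k=1$. Let $\Lambda(\gamma):=\log\int qw^\gamma$. This function is twice continuously differentiable on $[0,1]$, because $qw^\gamma\le q+\varphi$, and $\Lambda(0)=\Lambda(1)=0$. The logarithm of the death ratio has mean and variance
$$
-\frac1T\sum_{t=1}^T\Lambda'(t/T)\qquad\text{and}\qquad\frac1{T^2}\sum_{t=1}^T\Lambda''(t/T).
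$$
Both tend to $0$ as $T\to\infty$. The ratio thus tends to $1$ in probability, and $a\to1$. ∎
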